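\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\title{Lower bounds for noisy zero-order optimization under high-order smoothness
and interpolation: in high dimension, four evaluations per sample can beat three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient-free stochastic optimization in $\R^d$ with convex losses that are
smooth of order $\beta>2$. The gradient variance at the optimum is $\sigma_*^2$, and each
function value carries an independent measurement error of size $\Delta$. Suppose that the
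smoothness constants and the distance bound equal one, the accuracy $\eps$ is small,
$d/\log d\ge\eps^{-2}$, and $\sqrt d\,\Delta\le\eps^{3/(\beta-1)}$. We prove that the minimax
number of two-point oracle calls is then
\[
\Theta\left(\frac d\eps+\frac{d\sigma_*^2}{\eps^2}+\frac{d^{5/3}\Delta^{4/3}}{\eps^2}\right).
\]
The last term comes from an interaction between sampling and measurement error. It is
present even when all losses vanish at a common minimizer. In these dimensions, for
$\sigma_*^2\le\eps$ and every $\beta\ge5$, the largest noise level compatible with
$O(d/\eps)$ calls is of order $\eps^{3/4}/\sqrt d$. Thus noise tolerance stops improving
with $\beta$, contrary to a bound stated by Bychkov et al.\ for the overparameterized
regime. We prove analogous matching bounds for any fixed number $m\ge2$ of evaluations per
sample, and the exponents depend only on $\lfloor m/2\rfloor$. For example, if $\beta\ge9$ and
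$\sigma_*=0$, there is a noise level at which two or three evaluations per sample require
$\Theta(d\eps^{-7/6})$ calls, whereas four require $\Theta(d/\eps)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the oracle complexity of the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\{f(x):=\E_\xi f(x,\xi)\},
\end{equation}
in which the losses $f(\cdot,\xi)$ are convex and only noisy values of them can be observed.
At each call the method chooses a few points, usually two. The oracle draws one sample
$\xi$ and returns its loss at these points, each with an error of size $\Delta$.

Two properties are known to make this problem easier. Overparameterized models nearly
interpolate their data, so the variance $\sigma_*^2$ of the sample gradient at the optimum
is small and sampling is cheap \cite{woodworth,lobanov}. Smoothness of order $\beta>2$ lets
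kernel estimators use long finite differences with little bias, which suppresses
measurement errors \cite{polyak,bach,akhavan}. Bychkov, Dvinskikh, Antsiferova, Gasnikov
and Lobanov \cite{bychkov} combined the two. With unit constants and batch size one, their
Theorem~2 states that
\begin{equation}\label{eq:claim}
O\left(\frac1\eps+\frac{d\sigma_*^2}{\eps^2}\right)\ \text{two-point calls suffice if}\quad
\Delta\lesssim\frac{\sigma_*\,\eps^{1/(\beta-1)}}{\sqrt d}.
\end{equation}
We show that the two benefits conflict. A long difference evaluates the loss far from the
common minimizer, where the samples disagree. A kernel cancels the higher Taylor terms in
expectation, but they remain in the variance. Our main theorem says that in high dimension
no method can avoid this cost.

The lower bounds that we know of treat the two sources of randomness separately. Duchi et
al.\ \cite{duchi} consider exact values of random losses. In their bounds, passing from two
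to $m$ evaluations per sample gains only a factor of order $m$. Guillaume and Chhor
\cite{guillaume} prove the rate $O(d/\eps)$ for zero-order SGD under interpolation with exact
values; their lower bound concerns that algorithm. Dorn et al.\ \cite{dorn} limit the
bounded deterministic errors that two-point methods can tolerate, using nonrandom losses.

Closest in technique is the work of Rajaraman and Han \cite{rajaraman}. They consider a
fixed Lipschitz objective with Gaussian errors and hide its minimizer near the graph of an
unknown linear map. Loginov et al.\ \cite{loginov} give a highly smooth version, with the
lower bound $\min\{d^{5/2}\eps^{-2},d^2\eps^{-2-2/\beta}\}$ for unit noise and constants. We
borrow the hidden graph and the use of posterior information from these works. Neither line
of work can yield our new term, because in the last example of
Section~\ref{sec:examples} it disappears when either source of randomness is removed.

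Our contributions are the following.
\begin{itemize}\itemsep=0pt
\item We prove a lower bound with a new noise term, which is
$\min\{d^{5/3}\Delta^{4/3}/\eps^2,\,d^2/\log d\}$ for two points, unit constants and
$\sqrt d\Delta\le1$. It holds for large $d$ and small $\eps$, under exact interpolation, for all
randomized methods with unrestricted queries.
\item We match this bound up to constants for every fixed $m\ge2$, in high dimension and in
a noise range that contains the range of \eqref{eq:claim}. There, $2k+1$ evaluations per
sample are no better than $2k$. For $\beta\ge4k+5$, using $2k+2$ can be polynomially better.
\item We show that \eqref{eq:claim} needs two corrections when $\sigma_*$ is small. Its first term
must be multiplied by $d$. For $\beta>5$ and large $d$, its noise level is too high even after
that change.
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states the bounds for
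deterministic and stochastic noise, and Section~\ref{sec:examples} evaluates them in three
cases. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or
multilinear form, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. The projection onto
a set $E$ is $\Pi_E$. We fix a real $\beta>2$ and an integer $m\ge2$, and put
\[
l=\lceil\beta\rceil-1,\qquad k=\lfloor m/2\rfloor .
\]
All constants, including those hidden in $\lesssim$, $\gtrsim$, $\asymp$, $O$ and $\Theta$,
depend only on $\beta$ and $m$.

\begin{assum}[Convexity and $L$-smoothness]\label{ass:L}
Every $f(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient on $\R^d$.
\end{assum}

\begin{assum}[Higher-order smoothness]\label{ass:beta}
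For all $\xi$ and $x,x'\in\R^d$,
$\|D^lf(x,\xi)-D^lf(x',\xi)\|\le L_\beta\|x-x'\|^{\beta-l}$.
\end{assum}

This implies the usual bound $L_\beta\|x-x'\|^\beta$ on the Taylor remainder, so our lower
bounds apply to the class studied in \cite{bychkov}.

\begin{assum}[Overparameterization]\label{ass:over}
The function $f$ is finite and has a minimizer $x^*$ with $\|x^*\|\le R$ and
$\E\|\nabla f(x^*,\xi)\|^2\le\sigma_*^2$.
\end{assum}

We write $f^*=f(x^*)$. An instance has \emph{zero loss} if $f(x,\xi)\ge0=f(x^*,\xi)$ for
all $x$ and $\xi$. Such an instance satisfies Assumption~\ref{ass:over} with $\sigma_*=0$.

\paragraph{Oracle.}
In an \emph{$m$-point call}, the method chooses $x_1,\dots,x_m\in\R^d$ using its past answers
and its own randomness. It receives $f_\delta(x_i,\xi)=f(x_i,\xi)+\delta_i$, $i\le m$, for one
fresh sample $\xi$. As in \cite{bychkov}, there are two kinds of noise.
\begin{itemize}\itemsep=0pt
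\item \emph{Deterministic noise:} $\delta_i=\delta(x_i)$ for a fixed function with
$|\delta|\le\Delta$.
\item \emph{Stochastic noise:} the errors are independent of each other, of the samples and of
the method's randomness, and $\E\delta_i^2\le\Delta^2$. They need not be centered.
\end{itemize}
For either kind, $T_m$ denotes the least budget of calls with which some method guarantees
$\E f(\hat x)-f^*\le\eps$ for all such noise and all instances satisfying
Assumptions~\ref{ass:L}--\ref{ass:over}. The method knows all parameters.

\paragraph{Scales.}
Let $\rho=(L/L_\beta)^{1/(\beta-2)}$. Throughout the paper we assume
\begin{equation}\label{eq:standing}
\rho\le R,\qquad \eps\le c_0L\rho^2,\qquad d\ge d_0,
\end{equation}
where $c_0$ is a small constant and $d_0$ a large one. We define
\begin{equation}\label{eq:sigma}
\eta=\min\left\{1,\frac{\sqrt d\,\Delta}{L\rho^2}\right\}^{\frac1{2k+1}},\qquad
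\sigma_\Delta=L\rho\,\eta^{2k},\qquad
\sigma_0^2=L\eps+\sigma_*^2,\qquad \sigma^2=\sigma_0^2+\sigma_\Delta^2,
\end{equation}
and the smoothing radii
\[
h_\beta=\left(\frac{\eps}{L_\beta R}\right)^{\frac1{\beta-1}}\le\rho,\qquad
h(s)=\min\left\{h_\beta,\ \rho\Big(\frac s{L\rho}\Big)^{\frac1{2k}}\right\}.
\]

\section{Main results: lower bounds and a matching algorithm}\label{sec:main}

The upper bounds use standard components. Let $r$ be uniform on $[-1,1]$ and $\mathbf e$ be
uniform on the unit sphere. Let $K$ be a polynomial with $\E[r^jK(r)]=\mathbf 1\{j=1\}$ for
$0\le j\le l$ \cite{polyak,bach}. Let $\omega_1,\dots,\omega_k$ be the central difference
weights, which solve the Vandermonde system $2\sum_i\omega_i(i/k)^{2j+1}=\mathbf 1\{j=0\}$,
$0\le j<k$. One call gives
\begin{equation}\label{eq:g}
\mathbf g(x)=\frac dh\,K(r)\,\mathbf e\sum_{i=1}^k\omega_i
\Big(f_\delta\big(x+\tfrac ikhr\mathbf e,\xi\big)-f_\delta\big(x-\tfrac ikhr\mathbf e,\xi\big)\Big).
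\end{equation}
For $k=1$ this is the estimator of \cite{bychkov}. We use it in accelerated SGD
\cite{lan,woodworth}. Start from $x_0=x_0^{ag}=0$ and, for $t=1,\dots,N$, set
\begin{equation}\label{eq:alg}
x_t^{md}=\frac{(t-1)x_{t-1}^{ag}+2x_{t-1}}{t+1},\quad
x_t=\Pi_{\{\|x\|\le R\}}\Big(x_{t-1}-\frac{t\,g_t}{4L}\Big),\quad
x_t^{ag}=\frac{(t-1)x_{t-1}^{ag}+2x_t}{t+1}.
\end{equation}
Here $g_t$ is the average of $B$ independent copies of $\mathbf g(x_t^{md})$. The output is $x_N^{ag}$.

\subsection{Deterministic adversarial noise}

The first theorem gives the baseline against which the effect of noise is measured.

\begin{teo}\label{teo:det}
Assume \eqref{eq:standing}.
\begin{enumerate}\itemsep=0pt
\item[(a)] Even with exact values,
\[
T_m\gtrsim\frac{d\sigma_0^2R^2}{\eps^2}=\frac{dLR^2}{\eps}+\frac{d\sigma_*^2R^2}{\eps^2}.
\]
The first term is already necessary for quadratic instances with zero loss.
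\item[(b)] Suppose the noise is deterministic and $\Delta\le c\,\eps h(\sigma_0)/(\sqrt dR)$ for
a small constant $c$. Then \eqref{eq:alg}, with suitable $h\asymp h(\sigma_0)$ and $B$, reaches
accuracy $\eps$ in $N\le5\sqrt{LR^2/\eps}$ iterations and $O(d\sigma_0^2R^2/\eps^2)$ calls.
\end{enumerate}
\end{teo}

Part (a) combines two known devices: losses that are only rarely informative, as in
\cite{woodworth}, and random linear terms, as in \cite{duchi}. It shows that the
dimension-free term $LR^2/\eps$ in Theorems~1 and~2 of \cite{bychkov} cannot be attained.
Since $h(\sigma_0)\ge h_\beta(\eps/(L\rho^2))^{1/4}$, part (b) covers the deterministic noise level
$\Delta\asymp\eps h_\beta/(dR)$ of that paper once $d\ge C\sqrt{L\rho^2/\eps}$. The proofs
are in Appendices~\ref{app:upper} and~\ref{app:det}.

\subsection{Stochastic adversarial noise}

The main result is that measurement error acts as an additional gradient variance
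$\sigma_\Delta^2$ at the optimum.

\begin{teo}\label{teo:stoch}
Assume \eqref{eq:standing} and let the noise be stochastic.
\begin{enumerate}\itemsep=0pt
\item[(a)] Even for infinitely differentiable instances with zero loss and
$\mathcal N(0,\Delta^2)$ errors,
\[
T_m\gtrsim\min\left\{\frac{d\sigma_\Delta^2R^2}{\eps^2},\ \frac{d^2}{\log d}\right\}.
\]
\item[(b)] With suitable $h\asymp h(\sigma)$ and $B$, method \eqref{eq:alg} reaches accuracy
$\eps$ in $N\le5\sqrt{LR^2/\eps}$ iterations and
\[
O\left(\frac{dR^2}{\eps^2}\Big(\sigma^2+\frac{d\Delta^2}{h_\beta^2}\Big)\right)\ \text{calls.}
\]
\end{enumerate}
Together with Theorem~\ref{teo:det}(a), this gives
\begin{equation}\label{eq:tight}
T_m\asymp\frac{dLR^2}{\eps}+\frac{d\sigma_*^2R^2}{\eps^2}+\frac{d\sigma_\Delta^2R^2}{\eps^2}
\qquad\text{if}\quad\frac d{\log d}\ge\frac{\sigma_\Delta^2R^2}{\eps^2}
\quad\text{and}\quad\sqrt d\,\Delta\lesssim\sigma h_\beta .
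\end{equation}
\end{teo}

\textit{Sketch of the proof.}
At radius $h$, the first Taylor term that survives in \eqref{eq:g} acts as gradient noise of
size $L\rho(h/\rho)^{2k}$. The errors act as gradient noise of size $\sqrt d\Delta/h$. The two
balance at $h=\rho\eta$, which leads to (b). The lower bound has three ingredients.

\textbf{Step 1} (hidden flat directions).
Write $x=(y,z)$ and $p=z-Wy$ for an unknown Gaussian matrix $W$. The minimizer lies on the
subspace $p=0$, along which the curvature is only of order $\eps/R^2$. Across the subspace
the curvature is of order $L$. This leaves room to add to each loss a random polynomial in
$p$, vanishing to second order at $p=0$, without destroying convexity or interpolation.

\textbf{Step 2} (few flat directions are found).
Queries with $p=0$ would avoid the random polynomial. With fewer than $cd^2/\log d$ calls,
however, all nearly flat directions that the method uses lie close to one subspace, which
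misses most of the coordinates of the minimizer (Lemma~\ref{lem:flat}).

\textbf{Step 3} (no arrangement of points cancels the polynomial).
In the remaining directions, any linear combination of $2k+1$ answers that retains the signal
also retains measurement error or part of the polynomial (Lemma~\ref{lem:moment}). This
bounds the information in each call.

The complete proof is in Appendices~\ref{app:upper}, \ref{app:lemmas} and~\ref{app:stoch}.

\begin{remark}
The dependence on $\lfloor m/2\rfloor$ comes from high dimension. On a line, the three nodes
$1,\frac12,-\frac13$ give a differentiation formula that is exact for cubics, so a third
evaluation raises the order of accuracy \cite{ash}. In $\R^d$, a bounded odd form is typically
$O(d^{-1/2})$ in a random direction, but the even form $\|x\|^4$ is not. Our hard instance
contains a radial term of this kind, which removes the benefit of the extra point.
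\end{remark}

\section{Examples}\label{sec:examples}

In this section $L=L_\beta=R=1$, $\eps$ is small, $\sigma_*^2\le\eps$, $d/\log d\ge\eps^{-2}$, and the noise is
stochastic with $\sqrt d\Delta\le1$. Then $\sigma_\Delta^2=(\sqrt d\Delta)^{4k/(2k+1)}$, and the
dimension condition in \eqref{eq:tight} holds. Each statement below follows by substitution
in Theorem~\ref{teo:stoch}.

\paragraph{Maximum admissible noise.}
Write $\Delta=s\,\eps^{1/2+1/(4k)}/\sqrt d$. For every $\beta$ we have
$T_m\gtrsim s^{4k/(2k+1)}d/\eps$. If $\beta\ge4k+1$ and $s\le1$, then $T_m\asymp d/\eps$.
Hence, for $\beta\ge4k+1$, the largest noise level that preserves the noiseless complexity is
\[
\Delta_{\max}\asymp\eps^{\frac12+\frac1{4k}}/\sqrt d .
\]
For two-point calls this is $\eps^{3/4}/\sqrt d$. Smoothness beyond order five does not change
the exponent.

\paragraph{The noise level in \eqref{eq:claim}.}
Let $\beta>5$, $\sigma_*^2=\eps$ and $\Delta\asymp\sigma_*\eps^{1/(\beta-1)}/\sqrt d$. Then
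\eqref{eq:claim} gives $O(d/\eps)$, whether or not its first term is multiplied by $d$. The true
complexity is polynomially larger:
\[
T_2\asymp d\,\eps^{-1-\frac{\beta-5}{3(\beta-1)}} .
\]
The proof in \cite{bychkov} derives a variance constraint on $h$ and then treats it as
inactive. This is justified when $\sigma_*>0$ is fixed and $\eps\to0$, but not here.

\paragraph{Number of evaluations per sample.}
Fix $k\ge1$, $\beta\ge4k+5$ and $\Delta=\eps^{1/2+1/(4k+4)}/\sqrt d$. Then
\[
T_{2k}\asymp T_{2k+1}\asymp d\,\eps^{-1-\frac1{(k+1)(2k+1)}},\qquad T_{2k+2}\asymp d/\eps .
\]
For $k=1$ the two orders are $d\eps^{-7/6}$ and $d/\eps$. The gap needs both sources of randomness.
Without errors, Theorem~\ref{teo:det}(b) gives $O(d/\eps)$ two-point calls. With a nonrandom
loss, $k+1$ two-point calls simulate one $(2k+2)$-point call.

\section{Conclusion}\label{sec:conclusion}

Under \eqref{eq:standing} and the two conditions in \eqref{eq:tight}, the Euclidean oracle
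complexity of \eqref{eq:prob} is determined up to constants for every fixed $m\ge2$.
Several cases remain open. Our new lower bound stops growing at $d^2/\log d$, so small
dimensions are not settled. For $\sqrt d\Delta\gg\sigma h_\beta$ our bounds do not match. We do not
prove that the number of iterations is optimal. Finally, our hard instance has a continuous
sample distribution, and we have not proved the bound for a finite training set with fewer than
$d$ examples.

\appendix
\section{Appendix}

\subsection{Proof of Theorems \ref{teo:det}(b) and \ref{teo:stoch}(b)}\label{app:upper}

Let $h\le h_\beta$. The two estimates for $\mathbf g$ follow the scheme of \cite{akhavan,bychkov}.

\textbf{Bias of gradient approximation.}
Let $\mathbf u$ be uniform in the unit ball. By the divergence theorem, the mean of
\eqref{eq:g} without errors, given $\xi$, is
\[
\sum_i2\omega_i\tfrac ik\;\E\big[rK(r)\nabla f(x+\tfrac ikhr\mathbf u,\xi)\big].
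\]
Expand the gradient to order $l-1$. The kernel removes all terms except $\nabla f(x,\xi)$, and the
remainder is at most $CL_\beta h^{\beta-1}$. Stochastic errors add no bias, since
$\E\mathbf e=0$. Deterministic errors add at most $C\sqrt d\Delta/h$, since
$\E|\langle\mathbf e,u\rangle|\le d^{-1/2}$ for unit vectors $u$.

\textbf{Second moment of gradient approximation.}
We first show that
\begin{equation}\label{eq:LK}
\|D^{2k+1}f(x,\xi)\|\le CL\rho^{1-2k}\qquad\text{if }\beta>2k+1 .
\end{equation}
For a unit vector $u$, the function $s\mapsto D^2f(x+su,\xi)[u,u]$ is bounded by $L$. On
$[-\rho,\rho]$ it is within $L_\beta\rho^{\beta-2}=L$ of its Taylor polynomial of degree $l-2\ge 2k-1$.
By equivalence of norms on polynomials, the coefficient of $s^{2k-1}$ is at most
$CL\rho^{1-2k}$ in absolute value. Polarization gives \eqref{eq:LK}.

Fix $r$ and $\xi$, and let $\Phi(\mathbf e)$ be the sum in \eqref{eq:g} without errors. Then
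\[
\nabla\Phi(\mathbf e)=hr\sum_i\omega_i\tfrac ik
\Big(\nabla f(x+\tfrac ikhr\mathbf e,\xi)+\nabla f(x-\tfrac ikhr\mathbf e,\xi)\Big).
\]
Expand the gradients to order $\min\{l,2k\}-1$. Odd orders cancel by symmetry, and positive even
orders cancel by the choice of the $\omega_i$. The remainder of the sum is at most $CL\rho(h/\rho)^{2k}$ if
$\beta>2k+1$. Otherwise it is at most $CL_\beta h^{\beta-1}\le C\eps/R\le C\sqrt{L\eps}$.

Since $\Phi$ is odd, the Poincar\'e inequality on the sphere gives
$\E\Phi^2\le\E\|\nabla\Phi\|^2/(d-1)$. Assumption~\ref{ass:L} gives
$\E\|\nabla f(x,\xi)-\nabla f(x^*,\xi)\|^2\le2L(f(x)-f^*)$. Thus, for both kinds of noise,
\[
\E\|\mathbf g(x)\|^2\le Cd\left(L(f(x)-f^*)+\sigma_0^2+L^2\rho^2(h/\rho)^{4k}+d\Delta^2/h^2\right).
\]

\textbf{Choice of the radius.}
Let $c'$ be a small constant. For deterministic noise take $h=c'h(\sigma_0)$ and
$V=\sigma_0^2$, with $c$ small compared with $c'$. For stochastic noise take $h=c'h(\sigma)$ and
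$V=\sigma^2+d\Delta^2/h_\beta^2$.

In the stochastic case $d\Delta^2/h^2\le CV$. This is clear if $\Delta=0$ or $h(\sigma)=h_\beta$.
Otherwise $\rho\eta\le h(\sigma)<\rho$, so $\eta<1$ and
$\sqrt d\Delta/h(\sigma)\le\sqrt d\Delta/(\rho\eta)=\sigma_\Delta$. In both cases $V\ge L\eps$ and
\begin{equation}\label{eq:oracle}
\|\E\mathbf g(x)-\nabla f(x)\|\le b:=\frac{\eps}{50R},\qquad
\E\|\mathbf g(x)\|^2\le Cd\big(L(f(x)-f^*)+V\big).
\end{equation}

\textbf{Convergence.}
Put $a_t=t/(4L)$, $A_t=t(t+1)/(8L)$, $D_t=f(x_t^{ag})-f^*$ and $\zeta_t=g_t-\nabla f(x_t^{md})$.
We have $x_t^{ag}-x_t^{md}=(a_t/A_t)(x_t-x_{t-1})$ and $La_t^2\le A_t/2$. Smoothness and
convexity at $x_t^{md}$ give the first inequality below, and the projection step gives the second:
\begin{align*}
A_tD_t&\le A_{t-1}D_{t-1}+a_t\langle\nabla f(x_t^{md}),x_t-x^*\rangle+\tfrac14\|x_t-x_{t-1}\|^2,\\
a_t\langle g_t,x_t-x^*\rangle&\le\tfrac12\|x_{t-1}-x^*\|^2-\tfrac12\|x_t-x^*\|^2-\tfrac12\|x_t-x_{t-1}\|^2 .
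\end{align*}
Add them and use $a_t\langle\zeta_t,x_{t-1}-x_t\rangle\le a_t^2\|\zeta_t\|^2+\frac14\|x_t-x_{t-1}\|^2$.
Summing over the iterations and applying \eqref{eq:oracle}, we get
\begin{equation}\label{eq:rec}
A_t\E D_t\le\frac{R^2}2+2RbA_t+b^2\sum_{s\le t}a_s^2
+\frac{Cd}B\sum_{s\le t}a_s^2\big(L\,\E[f(x_s^{md})-f^*]+V\big).
\end{equation}
Let $N=\lceil4\sqrt{LR^2/\eps}\,\rceil\le5\sqrt{LR^2/\eps}$. Then $b\le LR/(2N^2)$, so the first
three terms total at most $R^2$ for $t\le N$.

We prove $A_t\E D_t\le2R^2$ by induction on $t\le N$. Smoothness gives
\[
f(x_s^{md})-f^*\le2D_{s-1}+L\|x_s^{md}-x_{s-1}^{ag}\|^2\le2D_{s-1}+16LR^2/s^2 .
\]
By $D_0\le LR^2/2$ and the induction hypothesis, the expectation is at most $CLR^2/s^2$ for
$s\le t$. The last term of \eqref{eq:rec} is therefore at most
\[
\frac{Cd}B\Big(NR^2+\frac{N^3V}{L^2}\Big)\le\frac{C'dNV}{BL\eps}R^2 .
\]
The choice $B=\lceil C'dNV/(L\eps)\rceil$ closes the induction. Hence
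$\E D_N\le2R^2/A_N\le\eps$, and $NB\lesssim dVR^2/\eps^2$. \qed

\subsection{Proof of Theorem \ref{teo:det}(a)}\label{app:det}

The following standard fact is used here and in Appendix~\ref{app:stoch}.

\begin{lem}\label{lem:post}
Let $v\sim\mathcal N(0,\tau^2I_n)$. We observe $O_t=o_t+H_tv+\Sigma_t^{1/2}\gamma_t$ for $t\le T$.
Here the $\gamma_t$ are standard Gaussian vectors, independent of each other and of $v$, and $o_t$, $H_t$,
$\Sigma_t\succ0$ are functions of the earlier observations. Let $\mathcal A$ be the event that
$J=\sum_tH_t^\top\Sigma_t^{-1}H_t$ has at most $n/2$ eigenvalues above $\tau^{-2}$. Then every
estimator $\hat v$ satisfies
\[
\PP\big(\mathcal A\cap\{\|\hat v-v\|^2\le\tau^2n/32\}\big)\le e^{-n/4}.
\]
\end{lem}

\begin{proof}
By Bayes' formula, the posterior of $v$ is Gaussian with covariance $(\tau^{-2}I+J)^{-1}$. On
$\mathcal A$ this matrix has $s\ge n/2$ eigenvalues of size at least $\tau^2/2$. By Anderson's
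inequality, a ball has the largest Gaussian mass when it is centered at the mean. The posterior
probability is therefore at most $\PP(\chi_s^2\le s/8)\le(e/8)^{s/2}\le e^{-n/4}$.
\end{proof}

\textbf{First term.}
Let $v$ be uniform on the sphere of radius $R$ and let $f(x,\xi)=\xi\frac L2\|x-v\|^2$, where $\xi$
is Bernoulli with mean $q=6\eps/(LR^2)$. Consider a method with $T\le d/(8mq)$ calls, and reveal
all the samples to it in advance. It learns at most $s=m\sum_t\xi_t$ linear measurements of $v$. By
Markov's inequality, $s\le d/2$ with probability at least $3/4$.

On that event, we may assume that the measurements are along $s$ adaptively chosen orthonormal
directions. After each measurement, the unobserved component of $v$ is conditionally uniform on a
centered sphere. By induction, its mean squared norm after $s$ measurements is $R^2(1-s/d)\ge R^2/2$.
Hence $\E f(\hat x)\ge\frac{qL}2\cdot\frac34\cdot\frac{R^2}2>\eps$.

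\textbf{Second term.}
Let $\sigma_*>0$, $\mu=2^{14}\eps/R^2\le L$, $\tau^2=R^2/(64d)$ and $v\sim\mathcal N(0,\tau^2I_d)$. Take
\[
f(x,\xi)=\tfrac\mu2\|x\|^2-\langle\mu v+\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\sigma_*^2I_d/d).
\]
With probability at least $63/64$ we have $\|v\|\le R$, and the instance is admissible. By Markov's
inequality, an $\eps$-accurate method then achieves $\|\hat x-v\|^2\le4\eps/\mu\le\tau^2d/32$
with probability at least $1/2$.

A call reveals at most the projections of $\mu v+\xi$ on $m$ orthonormal vectors. So
Lemma~\ref{lem:post} applies, given the method's randomness, with $n=d$ and
$\tr J=Tm\mu^2d/\sigma_*^2$. If $T\le\sigma_*^2/(2m\mu^2\tau^2)\asymp d\sigma_*^2R^2/\eps^2$, then
$\mathcal A$ always holds. This gives $63/128\le e^{-d/4}$, a contradiction. \qed

\subsection{Two lemmas for Theorem \ref{teo:stoch}(a)}\label{app:lemmas}

The first lemma limits what a difference formula on $2k+1$ arbitrary points can cancel. Its
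term of highest degree involves only the norms of the points.

\begin{lem}\label{lem:moment}
For all $u_0,\dots,u_{2k}\in\R^n$, $w\in\R^{2k+1}$ and $\eta>0$,
\[
\Big\|\sum_iw_iu_i\Big\|\le C\left(\eta\|w\|
+\sum_{j=2}^{2k+1}\eta^{1-j}\Big\|\sum_iw_iu_i^{\otimes j}\Big\|_F
+\eta^{-2k-1}\Big|\sum_iw_i\|u_i\|^{2k+2}\Big|\right).
\]
\end{lem}

\begin{proof}
Replacing $u_i$ by $u_i/\eta$, we may assume $\eta=1$. Passing to the span of the $u_i$, we may
assume $n\le2k+1$. Put $q_i=u_i/\|u_i\|^2$ if $\|u_i\|\ge1$, and $q_i=0$ otherwise. Then
$\|q_i\|\le1$. For a unit vector $e$ define
\[
Q(u)=\big(\langle e,u\rangle-\langle e,q_0\rangle\|u\|^2\big)
\prod_{i=1}^k\big(1-\langle q_{2i-1}+q_{2i},u\rangle+\langle q_{2i-1},q_{2i}\rangle\|u\|^2\big).
\]
If $\|u_i\|\ge1$, then $\langle q_i,u_i\rangle=1$ and $\|u_i\|^2q_i=u_i$, so the factor containing
$q_i$ vanishes at $u_i$. If $\|u_i\|<1$, then $|Q(u_i)|\le2\cdot4^k$. Hence
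$|\sum_iw_iQ(u_i)|\le C\|w\|$. Expanding the product gives
\[
Q(u)=\langle e,u\rangle+\sum_{j=2}^{2k+1}\langle Q_j,u^{\otimes j}\rangle+\alpha\|u\|^{2k+2}.
\]
Here $|\alpha|\le1$, and $\|Q_j\|_F\le C$ because $n\le2k+1$. Evaluate this identity at the
$u_i$, sum with weights $w_i$, and maximize over $e$.
\end{proof}

We use the following bound \cite[Theorem~II.13]{davidson}. For a standard Gaussian $a\times b$
matrix with $a\ge b$ and for $s>0$, each of the events $s_{\max}\ge\sqrt a+\sqrt b+s$ and
$s_{\min}\le\sqrt a-\sqrt b-s$ for its extreme singular values has probability at most $e^{-s^2/2}$.

\begin{lem}\label{lem:flat}
Let $n$ be large and $T\le9n^2$. Let $U_1,\dots,U_T\subset\R^n\times\R^n$ be fixed subspaces of dimension
at most $m$, and let $W\in\R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. With probability
at least $1-e^{-c_2n^2}$, for a constant $c_2>0$, there is a subspace $E\subset\R^n$ such that
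\begin{equation}\label{eq:flat}
\dim E\le n/4\quad\text{and}\quad\dist(y,E)\le2\|z-Wy\|\ \text{ for all }(y,z)\in U_1\cup\dots\cup U_T .
\end{equation}
\end{lem}

\begin{proof}
Start with $E_0=\{0\}$. As long as some $U_{t_j}$ contains a pair that violates the inequality in
\eqref{eq:flat} for $E_{j-1}$, put $E_j=E_{j-1}+\{y:(y,z)\in U_{t_j}\}$. If no subspace satisfies
\eqref{eq:flat}, this process lasts at least $s=\lfloor n/(4m)\rfloor$ steps.

Now fix a sequence $t_1,\dots,t_s$, so that the $E_j$ are deterministic. Let $\mathcal B_j$ be
the event that $U_{t_j}$ contains a violating pair for $E_{j-1}$. It depends only on the
restriction $W|_{E_j}$. Condition on $W|_{E_{j-1}}$. This fixes the subspace
\[
S=\{z-W\Pi_{E_{j-1}}y:(y,z)\in U_{t_j}\},\qquad\dim S\le m .
\]
Let $Y=E_j\cap E_{j-1}^\perp$. For $(y,z)\in U_{t_j}$ we have
\[
\dist(y,E_{j-1})=\|\Pi_Yy\|,\qquad\|z-Wy\|\ge\|\Pi_{S^\perp}W\Pi_Yy\| .
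\]
So $\mathcal B_j$ requires $Y\ne\{0\}$ and $s_{\min}(\Pi_{S^\perp}W|_Y)<1/2$. Conditionally, this
matrix has independent $\mathcal N(0,1/n)$ entries, at least $n-m$ rows and at most $m$ columns.
For large $n$, the conditional probability of $\mathcal B_j$ is thus at most $e^{-n/32}$.
Multiplying over $j$ and summing over sequences bounds the failure probability by
$(Te^{-n/32})^s\le e^{-c_2n^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{teo:stoch}(a)}\label{app:stoch}

A method can simulate Gaussian errors by itself. So if $\sigma_\Delta^2<L\eps$ or $d<LR^2/\eps$,
the claim follows from the first term of Theorem~\ref{teo:det}(a). Assume that neither holds. Then
$\eta^{4k}=\sigma_\Delta^2/(L\rho)^2\ge\eps/(LR^2)\ge1/d$, and \eqref{eq:sigma} gives
\begin{equation}\label{eq:range}
\eta\ge d^{-1/4},\qquad
\sqrt d\,\Delta\ge L\rho^2\eta^{2k+1}\ge L\rho^2\eta^{4k}\ge\eps\ge LR^2/d .
\end{equation}
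Let $n=\lfloor d/2\rfloor$. If $d$ is odd, the losses ignore the last coordinate and we omit it
from the notation.

\textbf{Construction.}
Fix a $C^\infty$ function $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$.
Fix a convex $C^\infty$ function $\psi_0$ equal to $0$ on $(-\infty,1]$ and to $s-2$ for $s\ge3$. In any
dimension, put $\chi(u)=\chi_0(\|u\|^2)$ and $\psi(u)=\psi_0(\|u\|^2)$. The function $\psi$ is convex and
nonnegative. For $\|u\|\ge2$ it satisfies $\psi\ge2$ and $\nabla^2\psi=2I$. By the chain rule, each derivative of
$\chi$, and each derivative of $\psi$ of order at least two, is bounded independently of the dimension.

A sample is $\xi=(G_0,G_2,\dots,G_{2k+1})$, where $G_0$ is a scalar, $G_j$ is a tensor of order $j$
on $\R^n$, and all entries are independent standard Gaussians. It defines the polynomial
\[
Z_\xi(u)=n^{-1/2}\sum_{j=2}^{2k+1}\langle G_j,u^{\otimes j}\rangle+n^{-1/4}G_0\|u\|^{2k+2}.
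\]
Call $\xi$ \emph{regular} if $|G_0|\le n^{1/4}$ and $\|G_j\|\le C_1\sqrt n$ for $2\le j\le2k+1$. The norm
$\|G_j\|$ is at most twice the maximum of $|G_j|$ over $j$-tuples from a $\frac1{2j}$-net of the sphere, and
there is such a net of size at most $(1+4j)^n$. For large $C_1$, a union bound shows that $\xi$ is
irregular with probability at most $Ce^{-\sqrt n/2}$. For regular $\xi$, the derivatives of
$\chi Z_\xi$ of orders $0,\dots,l+1$ are bounded by a constant.

Let $\mu=2^{14}\eps/R^2$ and $\lambda=\theta L$. For $W\in\R^{n\times n}$, $v\in\R^n$ and $\nu\in\R$, write
$x=(y,z)$ and $p=z-Wy$, and set
\begin{align}
\varphi(x,\xi)&=\frac\lambda2\|p\|^2+\frac\mu2\|y\|^2+\nu
+\chi(p/\rho)\Big(\theta\lambda\rho^2Z_\xi(p/\rho)-\mu\langle v,y\rangle\Big),\label{eq:phi}\\
f(x,\xi)&=\chi\big(x/(2R)\big)\,\varphi(x,\xi)+C_2\lambda R^2\psi(x/R).\label{eq:f}
\end{align}
We choose $C_2\ge1$ large, then $\theta\le1$ small, then $c_0$ small. In particular
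$\mu R^2\le\lambda\rho^2$. Note that the signal $\langle v,y\rangle$ and the polynomial
$Z_\xi$ are multiplied by the same cutoffs.

\textbf{Admissibility.}
Suppose that $\|W\|\le3$, $\|v\|\le R/4$, $\nu=\mu\|v\|^2/2$, and $\xi$ is regular. Let $\|x\|\le4R$. In the
linear coordinates $(y,p)$, the second derivative of $\varphi$ in a direction $(y',p')$ is at least
\[
\mu\|y'\|^2+(1-C\theta)\lambda\|p'\|^2-\frac{C\mu R}\rho\|y'\|\|p'\|-\frac{C\mu R^2}{\rho^2}\|p'\|^2
\ \ge\ \frac\mu2\|y'\|^2 .
\]
Here we used Young's inequality and $\mu R^2/\rho^2\le2^{14}c_0L$. At $x^*=(v,Wv)$, which has norm less than
$R$, both $\varphi$ and $\nabla\varphi$ vanish. So on the ball $\|x\|\le4R$, the function $\varphi$ is
convex and $\varphi\ge\frac\mu4\|y-v\|^2$.

On this ball, for $0\le j\le l+1$, the $j$-th derivative of the first three terms of \eqref{eq:phi} is
at most $C\lambda R^{2-j}$. That of the last term is at most $C\lambda\rho^{2-j}$. Since $\rho\le R$,
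the Leibniz rule bounds the $j$-th derivative of the first term of \eqref{eq:f} by $C\lambda\rho^{2-j}$
for $2\le j\le l+1$, with $C$ independent of $\theta$. For large $C_2$, the Hessian of $f(\cdot,\xi)$
is therefore positive semidefinite on $\|x\|\ge2R$. On $\|x\|\le2R$, both terms of \eqref{eq:f} are convex.
Moreover, $\|D^2f(x,\xi)\|\le C\theta L$ and
\[
\|D^lf(x,\xi)-D^lf(x',\xi)\|\le C\theta L\rho^{2-l}\min\{1,\|x-x'\|/\rho\}
\le C\theta L_\beta\|x-x'\|^{\beta-l}.
\]
Thus, for small $\theta$, the losses \eqref{eq:f} with $\xi$ conditioned to be regular form an admissible
instance with zero loss.

For $\|x\|\ge2R$ we have $f(x)\ge2\lambda R^2>2\eps$. With $\tau^2=R^2/(64n)$, it follows that
\begin{equation}\label{eq:est}
f(x)\le2\eps\quad\Longrightarrow\quad\|y-v\|^2\le8\eps/\mu=\tau^2n/32 .
\end{equation}

\textbf{Reduction to a Gaussian experiment.}
Suppose that an $\eps$-accurate method makes $T$ calls, where
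\[
1\le T\le c_1\min\{d\sigma_\Delta^2R^2/\eps^2,\ d^2/\log d\}
\]
and $c_1$ is small. Denote its output by $(\hat y,\hat z)$. Draw $W$ as in Lemma~\ref{lem:flat} and,
independently, $v\sim\mathcal N(0,\tau^2I_n)$. Run the method on \eqref{eq:f} with \emph{unconditioned}
samples and $\mathcal N(0,\Delta^2)$ errors. Define the events
\[
\mathcal G=\{\|W\|\le3,\ \|v\|\le R/4,\ \text{all $T$ samples are regular}\},\qquad
\mathcal S=\{\|\hat y-v\|^2\le\tau^2n/32\}.
\]
For large $d$ we have $\PP(\mathcal G)\ge0.9$. First let $\nu=\mu\|v\|^2/2$. Conditionally on $\mathcal G$,
$W$ and $v$, the method faces an admissible instance. Markov's inequality and \eqref{eq:est} give
$\PP(\mathcal G\cap\mathcal S)\ge0.45$.

We next make $\nu$ independent of $v$. Round it to a grid in $[0,\mu R^2]$ with spacing
$\Delta/(10\sqrt{mT})$. By \eqref{eq:range}, the grid has at most $Cd^{3/2}\le d^2$ points. Given $W$, $v$, the
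samples and the method's randomness, the Kullback--Leibler divergence between the laws of the answers
before and after rounding is at most $1/200$. By Pinsker's inequality,
$\PP(\mathcal G\cap\mathcal S)\ge0.4$ after rounding.

This probability is at most the sum, over the grid, of the probabilities of $\mathcal G\cap\mathcal S$
in the experiments where $\nu$ is held at one grid point. So we can fix a constant $\nu\in[0,\mu R^2]$,
and then fix the method's randomness, such that
\begin{equation}\label{eq:success}
\PP(\mathcal G\cap\mathcal S)\ge0.4\,d^{-2}.
\end{equation}
The rest of the proof takes place in this experiment.

\textbf{Few flat directions.}
Let $U_t$ be the span of the points of call $t$. Let $\mathcal E$ be the event that some subspace $E$
satisfies \eqref{eq:flat}. Subtract the known term $C_2\lambda R^2\psi(x/R)$ from every answer.

On $\mathcal G$, given $W$, $v$, the samples and the past, each answer has law $\mathcal N(\bar o,\Delta^2)$, where
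$|\bar o|\le CLR^2\le M:=d^2\Delta$ by \eqref{eq:range}. Its density with respect to $\mathcal N(0,2M^2)$ at a point $o$ is
\[
\frac{\sqrt2M}{\Delta}\exp\left(\frac{o^2}{4M^2}-\frac{(o-\bar o)^2}{2\Delta^2}\right)\le\sqrt{2e}\,d^2\le d^3,
\]
because $o^2\le2(o-\bar o)^2+2M^2$. If the answers were instead independent $\mathcal N(0,2M^2)$ variables,
the $U_t$ would be independent of $W$, and Lemma~\ref{lem:flat} would apply. Changing measure in all $mT$
answers gives, for small $c_1$,
\begin{equation}\label{eq:GE}
\PP(\mathcal G\setminus\mathcal E)\le d^{3mT}e^{-c_2n^2}\le e^{-c_2n^2/2}.
\end{equation}

\textbf{Information in one call.}
Now condition on $W$ only. Consider call $t$, with points $x_i=(y_i,z_i)$. Put
\[
u_i=(z_i-Wy_i)/\rho,\qquad\chi_i=\chi\big(x_i/(2R)\big)\chi(u_i)\in[0,1].
\]
The answers have the form required in Lemma~\ref{lem:post}, where $H_t$ has rows $-\mu\chi_iy_i^\top$. For
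$a\in\R^m$ and $w_i=a_i\chi_i$, their covariance satisfies
\[
a^\top\Sigma_ta=\Delta^2\|a\|^2+(\theta\lambda\rho^2)^2\left[
\frac1n\sum_{j=2}^{2k+1}\Big\|\sum_iw_iu_i^{\otimes j}\Big\|_F^2
+\frac1{\sqrt n}\Big(\sum_iw_i\|u_i\|^{2k+2}\Big)^2\right].
\]
Let $a^\top\Sigma_ta=1$, so that each term on the right is at most one. Apply Lemma~\ref{lem:moment} with
$\eta$ from \eqref{eq:sigma}, adding a point of weight zero if $m=2k$. Using $\eta\le1$ and then
\eqref{eq:range}, we get
\[
\Big\|\sum_iw_iu_i\Big\|\le C\left(\frac\eta\Delta+\frac{\sqrt n}{L\rho^2\eta^{2k}}
+\frac{n^{1/4}}{L\rho^2\eta^{2k+1}}\right)\le\frac{C\sqrt n}{L\rho^2\eta^{2k}}
=\frac{C\sqrt n}{\rho\,\sigma_\Delta}.
\]
The vector $\sum_iw_ix_i$ belongs to $U_t$. On $\mathcal E$, therefore,
\[
\|\Pi_{E^\perp}H_t^\top a\|=\mu\dist\Big(\sum_iw_iy_i,E\Big)
\le2\mu\rho\Big\|\sum_iw_iu_i\Big\|\le\frac{C\mu\sqrt n}{\sigma_\Delta}.
\]

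\textbf{Completion of the proof.}
Each of the $m$ columns $a$ of $\Sigma_t^{-1/2}$ satisfies $a^\top\Sigma_ta=1$. So on $\mathcal E$,
\[
\tr(\Pi_{E^\perp}J\Pi_{E^\perp})=\sum_t\|\Pi_{E^\perp}H_t^\top\Sigma_t^{-1/2}\|_F^2
\le\frac{CT\mu^2n}{\sigma_\Delta^2}\le\frac n{4\tau^2}.
\]
The last step holds for small $c_1$, since $\mu^2\tau^2\asymp\eps^2/(dR^2)$. The compression of $J$ to
$E^\perp$ thus has at most $n/4$ eigenvalues above $\tau^{-2}$. As $\dim E\le n/4$, interlacing shows that
$J$ has at most $n/2$ such eigenvalues. Hence $\mathcal E\subset\mathcal A$. Lemma~\ref{lem:post}, applied for
each $W$, and \eqref{eq:GE} now give
\[
\PP(\mathcal G\cap\mathcal S)\le\PP(\mathcal G\setminus\mathcal E)+\PP(\mathcal A\cap\mathcal S)
\le e^{-c_2n^2/2}+e^{-n/4}.
\]
For $d\ge d_0$ this contradicts \eqref{eq:success}. \qed

\end{document}
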